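# The Price of Missing Negatives in Adversarial Training: Sharp Approximation Factors for Robust Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning with a known class prior reduces to ordinary classification: one run of a supervised training routine on reweighted data attains the optimal risk. We show that this reduction fails under adversarial perturbations, and we determine exactly how much is lost. Let OPT be the best robust risk in a hypothesis class accessed through a training oracle. With adversarial training, the best achievable guarantee is 2·OPT. With arbitrary TRADES-type objectives, it is c⋆·OPT, where

$$c_\star=\frac{1}{1-(1-2\sin 10^\circ)^3}=1.3851\ldots$$

A new boosting algorithm attains c⋆ with a number of training runs that depends only on the target accuracy. Improving on either constant can require a number of runs proportional to the size of the class, although one run suffices when negative examples are available. The lower bounds hold for ℓ∞ perturbations, for every sample size, and for learners that combine the trained models arbitrarily. We also obtain the sharp factor for adversarial training under random label noise.

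**Keywords:** positive-unlabeled learning, adversarial robustness, oracle complexity, boosting

## 1 Introduction

In many applications, positive examples can be confirmed but reliable negative labels are unavailable. PU learning is practical in such settings because it needs no new optimizer. The classification risk can be rewritten as a weighted risk for separating positive from unlabeled data [1, 2], so a supervised training routine can be reused.

Shibazaki, Kawamoto and Kera [3] asked how to add adversarial robustness to this framework. They observed that combining PU learning with adversarial training (AT) [4] can sharply reduce clean accuracy. They attributed this to label-dependent attacks on unlabeled data, and proposed the label-independent regularizer of TRADES [5] instead. Their analysis bounds the estimation error of each regularized objective. It does not compare the resulting classifier with the most robust classifier in the class.

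This leaves two questions. Can AT be repaired by reweighting, pseudo-labeling or ensembling? Can TRADES recover the robustness attainable with full supervision? We answer both by treating the training routine as an oracle and allowing an arbitrary algorithm around it. Table 1 gives the answers.

| Data | Adversary | Oracle | Output | Optimal factor |
|---|---|---|---|---|
| Fully labeled | yes | AT | any | 1 (known) |
| PU | no | standard training | any | 1 (known) |
| PU | yes | AT | any | **2** |
| PU | yes | TRADES-type | one trained model | **2** |
| PU | yes | TRADES-type | any | **1.3851…** |

**Table 1** The least $c$ for which risk $c\cdot\mathrm{OPT}+\varepsilon$ is attainable with a number of oracle calls depending only on $\varepsilon$. Sample and query sizes may also depend on the complexity of the class.

The paper makes three contributions.

- We prove that the optimal factor for AT is 2. The lower bound applies even to the clean error of the output, on problems where the class contains a classifier with no clean error.
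- We give a boosting algorithm that attains $c_\star\mathrm{OPT}+\varepsilon$ with $O(\varepsilon^{-4})$ calls to weighted TRADES, for every perturbation model.
- We prove that $c_\star$ is optimal among all TRADES-type objectives, however they are weighted, clipped or adaptively chosen.

## 2 Related Work

### 2.1 Positive-Unlabeled Learning

The reduction to weighted classification is due to Elkan and Noto [1] and du Plessis et al. [2]. The latter identify the role of the symmetry $\ell(\cdot,+1)+\ell(\cdot,-1)=1$. Natarajan et al. [6] give related reductions for label noise. The non-negative estimator nnPU [7] clips the unbiased estimator uPU to prevent overfitting. Finite-sample guarantees appear in [8, 9]. These works have no test-time adversary, and [3] extends the estimation-error analysis to TRADES objectives.

### 2.2 Adversarial Training

Robust empirical risk minimization succeeds when the robust loss class has finite VC dimension [10]. General VC classes require improper learning [11], and their sample complexity was recently settled [12, 13]. Attias et al. [14] study how unlabeled data reduce the number of labels when both classes are observed.

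The closest results concern oracle complexity under full supervision. Feige et al. [15] reduce robust learning to standard training. Montasser et al. [16] show that reductions to non-robust learners need a number of calls at least logarithmic in the number of perturbations. Montasser [12] proves that the number of AT calls must in general reach the dual VC dimension. That construction hides the target among decoys which fit the sample, so its class grows with the sample size. We also hide a target among exchangeable decoys. Our classes have size independent of the sample size, and one call learns them from labeled data.

We borrow three further ideas: planting [17], nonlinear randomized rounding [18], and iteratively correcting a model of unobserved outcomes [19].

## 3 Preliminaries

### 3.1 Positive-Unlabeled Learning

Examples $(x,y)\in\mathcal X\times\{\pm1\}$ follow an unknown distribution with known prior $\pi=\Pr(y=+1)\in(0,1)$. We write $\mathbb E_{\mathrm P}$ for expectation over $x$ given $y=+1$, and $\mathbb E_{\mathrm U}$ for expectation over the marginal of $x$. The learner has independent samples from these two distributions. For bounded $\phi$,

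$$\mathbb E\,\phi(x,y)=\pi\,\mathbb E_{\mathrm P}[\phi(x,+1)-\phi(x,-1)]+\mathbb E_{\mathrm U}\,\phi(x,-1).\tag{1}$$

### 3.2 Adversarial Risk

Each input has a perturbation set $\mathcal U(x)\ni x$. For $h:\mathcal X\to\{\pm1\}$, define

$$\ell_y(h,x)=\mathbf 1[\exists z\in\mathcal U(x):h(z)\ne y],\qquad R(h)=\mathbb E\,\ell_y(h,x),\qquad R_{\rm nat}(h)=\Pr(h(x)\neq y).$$

The label-independent quantity

$$\partial(h,x)=\ell_+(h,x)+\ell_-(h,x)-1$$

indicates that $h$ is not constant on $\mathcal U(x)$. It satisfies $0\le\partial\le\ell_\pm$.

For a class $\mathcal H$, let $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. Let $d\ge1$ bound the VC dimensions of $\mathcal H$, $\{\ell_+(h,\cdot)\}_{h\in\mathcal H}$ and $\{\ell_-(h,\cdot)\}_{h\in\mathcal H}$. For a finite class, these dimensions are at most $\log_2|\mathcal H|$. We make the usual measurability assumptions.

### 3.3 Adversarial Training Oracles

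A *query* consists of finitely many arbitrary points $x_i\in\mathcal X$ and an objective $J$. The oracle returns a minimizer of $J$ over $\mathcal H$.

- In an **AT query**, $J(h)$ is a nondecreasing function of the bits $\ell_\pm(h,x_i)$.
- In a **TRADES query**, $J(h)$ is a function of these bits and of the predictions $h(x_i)$. It is nondecreasing in the bits and arbitrary in the predictions.

TRADES queries include any clean objective, such as uPU or nnPU, plus a nonnegative penalty on $\partial$.

Our lower bounds also cover the surrogate objectives in [3]. Regard each hypothesis as a score with two values $\pm s$. With exact inner maximization, their uPU+PGD objective is an AT query, and both of their Kullback–Leibler objectives are TRADES queries.

## 4 Robust PU Learning from a Training Oracle

### 4.1 uPU+AT

For the zero-one loss, attacking each term of the uPU objective gives

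$$J_{\rm AT}(h)=2\pi\,\mathbb E_{\mathrm P}\ell_+(h,x)+\mathbb E_{\mathrm U}\ell_-(h,x)-\pi=R(h)+\pi\,\mathbb E_{\mathrm P}\partial(h,x),\tag{2}$$

where the second equality follows from (1). Hence $R\le J_{\rm AT}\le2R$.

**Why the bias is difficult to remove.** Unstable positives are charged in both samples. Cancelling the second charge would reward instability on the positive sample, which neither kind of query permits.

### 4.2 Boosted PU+TRADES

**Queries.** Given weights $\lambda=(\lambda^1,\lambda^2,\lambda^3):\mathcal X\to[0,1]^3$, we query the empirical version of

$$J_\lambda(h)=\pi\,\mathbb E_{\mathrm P}\big[\lambda^1\ell_+(h,x)+\lambda^3\mathbf 1[h(x)=-1]\big]+\mathbb E_{\mathrm U}\big[\lambda^2\ell_-(h,x)+\lambda^3\mathbf 1[h(x)=+1]\big].\tag{3}$$

This is an instance-weighted sum of the natural and boundary errors of [5], with unlabeled points treated as negative.

**Voting threshold.** Let $w=1-2\sin10^\circ=0.65270\ldots$, the root of $w^3-3w^2+1=0$ in $(0,1)$. Set $\kappa=w^3=0.27806\ldots$, so that $c_\star=1/(1-\kappa)$. Define

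$$g(u)=\begin{cases}0,&0\le u\le\kappa,\\(\sqrt u-\sqrt\kappa)^2,&\kappa\le u\le w,\\u+\kappa/u-1,&w\le u\le1,\end{cases}\qquad\chi(u)=u-g(u).$$

The function $g$ is convex and continuously differentiable, with $g(1)=\kappa$ and $0\le g'<1$. Thus $c_\star\chi$ is a continuous distribution function on $[0,1]$.

**Local model.** At a point $x$, write

$$a_h=1-\ell_+(h,x),\qquad b_h=1-\ell_-(h,x),\qquad e_h=\mathbf 1[h(x)=-1].$$

The algorithm maintains a guess $\mu=(\eta,p,q)\in[0,1]^3$ at each point. Here $\eta$ represents the probability of a positive label. The entry $p$ represents the probability that the label is positive and the best hypothesis is robustly correct, and $q$ is its negative counterpart. Put

$$\Delta(\mu,h)=\big(\eta a_h-p,\;\;b_h-q,\;\;(1-\eta)e_h-q\big).$$

**Algorithm.** All updates are pointwise in $x$, and clip denotes projection onto $[0,1]^3$. Start with $\mu_1=0$. For $t=1,\dots,K$:

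1. Set $\lambda_{t,1}=0$. For $k=1,\dots,K$, query (3) with weights $\lambda_{t,k}$ on $n_0$ fresh positive and $n_0$ fresh unlabeled examples. Call the answer $h_{t,k}$, and set
$$\lambda_{t,k+1}=\operatorname{clip}\big(\lambda_{t,k}-\Delta(\mu_t,h_{t,k})/\sqrt K\big).$$
2. Let $\bar a_t,\bar b_t,\bar e_t$ be the averages of $a_h,b_h,e_h$ over these $K$ answers. Form the affine function
$$L_t(\mu)=\eta\chi(1-\bar a_t)+(1-\eta)\big(\chi(1)-\chi(\bar b_t)\big)-(1-p-q)+\frac1K\sum_{k}\lambda_{t,k}\cdot\Delta(\mu,h_{t,k}),\tag{4}$$
and set $\mu_{t+1}=\operatorname{clip}\big(\mu_t+\nabla L_t/(2\sqrt K)\big)$.

Finally, draw $t$ uniformly and draw $\theta$ with distribution function $c_\star\chi$. Output the classifier $f_{t,\theta}$ that predicts $-1$ exactly when at least a fraction $\theta$ of $h_{t,1},\dots,h_{t,K}$ do so. The adversary may know $t$ and $\theta$.

Weights are needed only at sampled points. They are computed from the earlier values of $h(x)$ and $\partial(h,x)$, so label-independent attacks suffice.

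## 5 Theoretical Analysis

**Problem Setting 5.1 (Oracle Learners).** An $(n,T,Q)$-learner knows $\mathcal X$, $\mathcal U$ and $\pi$. It receives $n$ positive and $n$ unlabeled examples. On every input it makes at most $T$ adaptive queries, containing at most $Q$ points in total. It sees each returned hypothesis on the whole domain and has no other access to $\mathcal H$. It may use randomness and unlimited computation, and may output any classifier $\hat f$.

Throughout, $T,Q\ge1$ and $\delta\in(0,1)$. The upper bounds allow arbitrary tie-breaking by the oracle. The lower bounds break ties by a fixed ordering of $\mathcal H$.

### 5.1 The Optimal Factor for Adversarial Training

**Theorem 5.2 (AT Has Factor Exactly 2).**

(a) *One AT query achieves $\mathbb E R(\hat f)\le2\,\mathrm{OPT}+O(\sqrt{d/n})$.*

(b) *Let $\mathcal X=\mathbb R^D$, for any $D\ge1$, with $\ell_\infty$ balls of a fixed positive radius. Fix $\pi,\delta$ and $r>0$. For every $(n,T,\infty)$-learner using AT queries, there are a class of size at most $\lceil2T/\delta\rceil$, a distribution with prior $\pi$, and $h^*\in\mathcal H$ such that*

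$$R_{\rm nat}(h^*)=0,\qquad R(h^*)\le r,\qquad\mathbb E R_{\rm nat}(\hat f)\ge\min\{2r,\pi,1-\pi\}-\delta.$$

(c) *Suppose instead that the learner receives $n$ labeled examples, with labels flipped independently with probability $\nu\in(0,1/2)$. Replace the factor 2 by $c_\nu=(1-\nu)/(1-2\nu)$. Then (a) holds with an implied constant depending on $\nu$, and (b) holds for $\pi=1/2$ and $r=1/(2c_\nu)$.*

**Interpretation and implications.** Take $\pi=1/2$ and $r=1/4$. The class contains a classifier with 100% clean accuracy and 75% robust accuracy. Yet no method using $o(|\mathcal H|)$ AT calls can guarantee clean accuracy bounded above chance.

TRADES avoids this failure. On the same instance, a minimizer of $R_{\rm nat}+\beta\,\mathbb E_{\mathrm U}\partial$ with $0<\beta\le1$ has objective value at most $\beta r$. Its clean risk is therefore at most $\beta r$, and its robust risk is at most $r$. By (1), one TRADES query achieves this up to estimation error. This proves an advantage of the kind reported in [3].

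**Auxiliary lemmas.** The lower bounds turn the target into an ordinary decoy while only improving its objective values. The first lemma shows that the oracle then rarely returns it.

**Lemma 5.3 (Hiding a Dominated Hypothesis).** *Consider a random sample $S$, random lists $(h_i)_{i\le N}$ and $(\tilde h_i)_{i\le N}$, and a uniform index $I$, with $h_i=\tilde h_i$ for $i\ne I$. Suppose $I$ is independent of $(S,\tilde h_1,\dots,\tilde h_N)$. Let $\mathcal E$ be the event that, when the learner runs on $(\tilde h_i)$, some query has $J(h_I)<J(\tilde h_I)$. Let $\hat f$ and $f^\circ$ be its outputs on $(h_i)$ and $(h_i)_{i\ne I}$. All runs use the same sample and coins, and ties go to the least index. Then*

$$\Pr(\hat f\ne f^\circ)\le T/N+\Pr(\mathcal E).$$

For the second lemma, fix a finite alphabet $\Omega$, a law $P$ of full support on it, and a length $b$. For each $m$, let $\mathcal L$ be a family of *blocks*, meaning $b$-tuples of distinct elements of a finite set $Z$. Let $\tau:Z\to\Omega$ have independent entries with law $P$. For a word $\omega\in\Omega^b$, put $\mathcal L_\omega=\{L\in\mathcal L:\tau(L)=\omega\}$ and $P(\omega)=\prod_kP(\omega_k)$.

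**Lemma 5.4 (Planting).** *As $m\to\infty$, suppose that $|\mathcal L_\omega|/|\mathcal L|\to P(\omega)$ in probability for every $\omega$, and that two independent uniform blocks are disjoint with probability tending to one. For fixed words $\omega^1,\dots,\omega^j$, the total variation distance between the following laws of $(\tau,L_1,\dots,L_j)$ tends to zero.*

- *Sampled: draw $\tau$, then draw each $L_i$ independently and uniformly from $\mathcal L_{\omega^i}$.*
- *Planted: draw a uniform sequence of pairwise disjoint blocks, set $\tau(L_i)=\omega^i$, and draw the other entries independently from $P$.*

(Appendix A.2 proves the lemmas, and Appendix A.3 proves the theorem.)

### 5.2 Upper Bound for Boosted PU+TRADES

**Theorem 5.5 (Boosting Attains $c_\star$).** *For every $\mathcal U$, $\mathcal H$ and distribution, the algorithm of Section 4.2 satisfies*

$$\mathbb E R(f_{t,\theta})\le c_\star\,\mathrm{OPT}+\frac{9c_\star}{\sqrt K}+O\big(\sqrt{d/n_0}\big).$$

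**Interpretation and implications.** Risk $c_\star\mathrm{OPT}+\varepsilon$ is achieved with $O(\varepsilon^{-4})$ queries, each on $O(d/\varepsilon^2)$ examples. The number of queries is independent of the class, the input dimension and the perturbation sets. The proof uses only the excess $J_\lambda$-risk of each answer, so approximate or improper training routines can also be used.

**Auxiliary lemmas.** The constant comes from the following inequality.

**Lemma 5.6 (Threshold Inequality).** *For $0\le v\le u\le1$ and $0\le\eta\le1$,*

$$\eta\chi(u)+(1-\eta)\big(\chi(1)-\chi(v)\big)\le1-\eta(1-u)-\min\{v,(1-\eta)u\}.$$

**Lemma 5.7 (Pointwise Guarantee).** *For every $x$, every sequence of oracle answers and every $\mu\in[0,1]^3$, we have $\frac1K\sum_tL_t(\mu)\le9/\sqrt K$.*

(Appendices A.4–A.6 contain the proofs.)

### 5.3 Matching Lower Bound for TRADES Queries

**Theorem 5.8 (The Factor $c_\star$ Is Optimal).** *Fix $\pi,n,T,Q$.*

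(a) *For all $r>0$ and $\delta$, there is a dimension $D$ with the following property for $\ell_\infty$ balls in $\mathbb R^D$. For every $(n,T,Q)$-learner using TRADES queries, there are a class of size at most $\lceil5T/\delta\rceil$ and a distribution with prior $\pi$ such that*

$$\mathrm{OPT}\le r,\qquad\mathbb E R(\hat f)\ge\min\{c_\star r,\pi,1-\pi\}-\delta.$$

*The same holds on a finite domain with $\log|\mathcal U(x)|=O\big((T/\delta)\log(2Q/\delta)\big)$ on the support of the distribution.*

(b) *Let $\gamma\in(0,1)$ and $r=\gamma\min\{\pi,1-\pi\}/2$. For learners that output one of the oracle's answers, the conclusion strengthens to $\mathbb ER(\hat f)\ge(2-\gamma)r$, with $|\mathcal H|=O(T/(\gamma r))$.*

**Interpretation and implications.** The constant classifiers have risks $\pi$ and $1-\pi$. Under the promise $\mathrm{OPT}\le r$, the best guarantee in the sense of Table 1 is therefore exactly

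$$\min\{2r,\pi,1-\pi\}\ \text{ for AT},\qquad\min\{c_\star r,\pi,1-\pi\}\ \text{ for TRADES}.$$

Part (b) shows that tuning the regularizer and selecting one trained model cannot improve on 2 in the worst case.

(See Appendix A.7 for the proof.)

### 5.4 Conditions for Recovering the Optimal Risk

The next proposition identifies two ways around the lower bound. Its second part adapts the method of [15].

**Proposition 5.9 (Factor One).**

(a) *If objectives may decrease in the robust losses, one query achieves expected risk $\mathrm{OPT}+O(\sqrt{d/n})$.*

(b) *If $|\mathcal U(x)|\le M$ almost surely, then $T$ TRADES queries, each of size $O(n_0)$, achieve expected risk $\mathrm{OPT}+\sqrt{\ln M/(2T)}+O(\sqrt{d/n_0})$.*

By (a), PU data contain enough information to attain OPT, and the obstruction lies in the objectives. By (b) and Theorem 5.8, at fixed accuracy and with queries of size $\operatorname{polylog}M$, beating $c_\star$ takes between $\Omega(\log M/\log\log M)$ and $O(\log M)$ calls in the worst case.

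(See Appendix A.8 for the proof.)

## 6 Conclusion

Under adversarial perturbations, supervised training routines cannot be reused for PU learning without loss. The sharp factor is 2 for AT and $1.3851\ldots$ for TRADES-type objectives, and attaining the latter requires combining models.

These are worst-case oracle results. They do not exclude better guarantees that exploit a particular architecture, and we have not evaluated the algorithm experimentally. The dimension in Theorem 5.8 is large, and the dependence on $\varepsilon$ in Theorem 5.5 has not been optimized.

## Appendix A Proofs of the Theoretical Results

### A.1 Standard Tools

**Uniform convergence** [20]. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, and let $\lambda$ be a fixed $[0,1]$-valued function. For $n$ independent samples, $\mathbb E\sup_{f\in\mathcal F}|\widehat{\mathbb E}\lambda f-\mathbb E\lambda f|=O(\sqrt{d/n})$. The weight is handled by symmetrization and contraction.

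**Online gradient descent** [21]. Consider $K$ affine functions on $[0,1]^3$, chosen adaptively, whose partial derivatives are at most $G$ in absolute value. Projected gradient descent, or ascent, with step $1/(G\sqrt K)$ has average regret at most $3G/\sqrt K$.

**Exponential weights** [22]. With $M$ actions, gains in $[0,1]$ and $T$ rounds, the average regret is at most $\sqrt{\ln M/(2T)}$.

### A.2 Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* The run on $(\tilde h_i)$ is independent of $I$ and returns at most $T$ indices. It therefore returns $I$ with probability at most $T/N$. Suppose it never returns $I$ and $\mathcal E$ does not occur. Raising the objective value of a losing candidate, or deleting that candidate, does not change the winner. By induction on the queries, all three runs coincide. □

*Proof of Lemma 5.4.* Let $\alpha\to1$ be the probability that $j$ independent uniform blocks are pairwise disjoint. On the support of the planted law, the ratio of sampled to planted probability is

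$$\Lambda=\alpha\prod_{i\le j}\frac{|\mathcal L|\,P(\omega^i)}{|\mathcal L_{\omega^i}|}.$$

The planted law of $\tau$ has density at most $\prod_iP(\omega^i)^{-1}$ with respect to the independent law. Convergence in probability under the latter therefore persists under planting. Hence $\Lambda\to1$ in planted probability, and the total variation distance $\mathbb E_{\rm planted}(1-\Lambda)_+$ tends to zero. □

By conditioning, the lemma also applies to a bounded number of random words chosen independently of $\tau$, jointly with the variables that generate them.

In the lower bounds, $o(1)$ denotes convergence in probability as $m\to\infty$, with all other parameters fixed. Tables $\tau$ for which some $\mathcal L_\omega$ is empty have vanishing probability and are discarded.

### A.3 Proof of Theorem 5.2

Part (a) follows from (2) and uniform convergence. For (b), scale the radius to one and put $N=\lceil2T/\delta\rceil$ and $s=\min\{2r,\pi,1-\pi\}$.

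**(i) The instance.** Place $m$ sites, forming $Z$, and two anchors on the first coordinate axis, spaced five apart. Every hypothesis equals $+1$ on the ball of one anchor and $-1$ on the ball of the other. Outside the balls of the sites and anchors, it equals the background $(-1)^{\lfloor x_1\rfloor}$. The background takes each value infinitely often on every unit ball.

For $\sigma\in\{\pm1\}^Z$, let $h_\sigma$ equal $\sigma(z)$ throughout $\mathcal U(z)$ for each site $z$. Choose $I$ uniformly from $[N]$. For $i\ne I$, let $h_i=h_{\sigma_i}$ with independent uniform $\sigma_i$.

Give the sites independent symbols $\tau(z)\in\{\oplus,*,\ominus\}$ with law $P=(\frac14,\frac14,\frac12)$. The target $h_I$ is $+1$ on the balls of $\oplus$ sites and $-1$ on those of $\ominus$ sites. At a $*$ site it is $+1$, and on the rest of that ball it equals the background.

With probability $2s$, generate an example by drawing a symbol from $P$ and then a uniform site carrying it. The label is $-1$ for $\ominus$ and $+1$ otherwise. Give the positive and negative anchors masses $\pi-s$ and $1-\pi-s$. Then the prior is $\pi$, $R_{\rm nat}(h_I)=0$, and $R(h_I)=s/2\le r$.

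**(ii) Hiding the target.** Apply Lemma 5.4 to single-site blocks and work under the planted law. Given the sample, the symbols are independent. They are uniform on $\{\oplus,*\}$ at sites of the positive sample, and have law $P$ elsewhere.

Define $\tilde\sigma$ by mapping $\oplus$ to $+1$ and $\ominus$ to $-1$. Map $*$ to $-1$ at sites of the positive sample and to $+1$ elsewhere. Given the sample, $I$ and the decoys, $\tilde\sigma$ is uniform. Thus $\tilde h_I=h_{\tilde\sigma}$ satisfies the independence condition of Lemma 5.3.

Consider any $x\in\mathbb R^D$. If $\mathcal U(x)$ meets no ball of a $*$ site, then $h_I=\tilde h_I$ on $\mathcal U(x)$. Otherwise it meets no other site or anchor ball, so $h_I$ equals the background there except possibly at one point. Both robust losses of $h_I$ are then one. In either case $\ell_\pm(h_I,x)\ge\ell_\pm(\tilde h_I,x)$. Hence $\mathcal E$ never occurs, and $\Pr(\hat f\ne f^\circ)\le\delta/2$.

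**(iii) Risk without the target.** Condition on $I$, the decoys, the sample and the learner's coins. This fixes $f^\circ$ and leaves the unsampled symbols independent. Let $F$ be the fraction of sites that $f^\circ$ labels positive. By Chebyshev's inequality, that fraction is $F+o(1)$ within each symbol class. Therefore

$$R_{\rm nat}(f^\circ)\ge s(1-F)+sF-o(1)=s-o(1).$$

For large $m$, we obtain $\mathbb ER_{\rm nat}(\hat f)\ge s-\delta$ under the sampled law. Averaging yields a fixed instance with this property.

**(iv) Label noise.** The robust risk on noisy labels is $\nu+(1-2\nu)R+\nu\,\mathbb E\partial$. After subtracting $\nu$ and dividing by $1-2\nu$, it lies between $R$ and $c_\nu R$. This gives the upper bound in (c).

For the lower bound, let each site's symbol consist of a uniform label $y$ and an independent fragility bit, set with probability $r=1-\frac1{2(1-\nu)}$. Generate examples by drawing a symbol and then a site, with no mass on the anchors. The target equals $y$ on the ball of a non-fragile site. On a fragile ball it equals $y$ at the center and the background elsewhere. Its clean risk is zero and its robust risk is $r$.

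Set $\tilde\sigma=-\tilde y$ at sampled fragile sites, where $\tilde y$ is the observed label, and $\tilde\sigma=y$ elsewhere. At a sampled site, $\Pr(\tilde\sigma=\tilde y\mid\tilde y)=(1-r)(1-\nu)=1/2$. So $\tilde\sigma$ is again uniform given the sample, and steps (ii) and (iii) apply with $s=1/2$. □

### A.4 Proof of Lemma 5.6

At $\eta=1$ the claim is $g(u)\ge0$, and at $\eta=0$ it is $g(v)\le g(1)$. Both sides are piecewise affine in $\eta$, with at most one breakpoint, at $1-\eta=v/u$ when $u>0$. At that point the claim rearranges to

$$(u-v)\big(v-g(u)\big)\le v\big(\kappa-g(v)\big).\tag{A1}$$

We use $1+\kappa=3\kappa^{2/3}$, $g(w)=w(1-w)^2$ and $g'(w)=1-w$.

**(i) The case $v\le\kappa$.** The claim is immediate if $u\le\kappa$. The arithmetic–geometric mean (AM–GM) inequality gives $\kappa/u+2\sqrt{\kappa u}\ge1+\kappa$, so $g(u)\ge(\sqrt u-\sqrt\kappa)^2$ for all $u>\kappa$. With $t=u-v>0$,

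$$g(u)\ge u+\kappa-t-\kappa u/t=v-\kappa v/t.$$

This is (A1).

**(ii) The case $v\ge w$.** The right side of (A1) minus the left side equals

$$(1-u)\big[v-\kappa-(u-v)(1-\kappa/u)\big].$$

It is nonnegative because $u-v\le1-w<w-\kappa\le v-\kappa$.

**(iii) The case $\kappa<v<w$.** For $u\in[v,w]$, the derivative of the left side with respect to $u$ is at least

$$\kappa-w(1-w)^2-(w-\kappa)(1-w)>0.278-0.079-0.131>0.$$

It therefore suffices to treat $u\ge w$. There the right side minus the left side is

$$\Phi(v)=2\sqrt\kappa\,v^{3/2}-k_1v+k_0,\qquad k_1=2u-1+\kappa/u,\quad k_0=u^2-u+\kappa>0.$$

If $u\le0.7$, then $k_1\le0.4+w^2<3\kappa$. So $\Phi$ increases on $[\kappa,w]$, and $\Phi(\kappa)\ge0$ by (i).

If $u\ge0.7$, AM–GM gives $\Phi(v)\ge v\,[3(\kappa k_0)^{1/3}-k_1]$. Put $t=1-u$. Since $\kappa/u<0.4$,

$$k_1=1+\kappa-2t+\kappa t/u\le1+\kappa-1.6t.$$

Using $27\kappa^2=(1+\kappa)^3$ and $0.278<\kappa<0.2781$, we get

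$$\begin{aligned}27\kappa k_0-k_1^3&\ge t\big[4.8(1+\kappa)^2-27\kappa+(19.32\kappa-7.68)t+4.096t^2\big]\\&\ge t\,[0.33-2.31t+4.096t^2]\ge0.\end{aligned}$$

The last quadratic has negative discriminant. Thus $\Phi(v)\ge0$. □

### A.5 Proof of Lemma 5.7

**(i) Inner loop.** Fix $t$ and write $\mu_t=(\eta,p,q)$. Put $u=1-\bar a_t$ and $v=\bar b_t$. Since $x\in\mathcal U(x)$, we have $v\le\bar e_t\le u$. Define

$$V=(p-\eta\bar a_t)_++(q-\bar b_t)_++\big(q-(1-\eta)\bar e_t\big)_+.$$

The minimum over $\lambda\in[0,1]^3$ of $\frac1K\sum_k\lambda\cdot\Delta(\mu_t,h_{t,k})$ is $-V$. The entries of $\Delta$ lie in $[-1,1]$, so the regret bound gives

$$\frac1K\sum_k\lambda_{t,k}\cdot\Delta(\mu_t,h_{t,k})\le-V+3/\sqrt K.$$

Also $p+q\le\eta(1-u)+\min\{v,(1-\eta)u\}+V$. By Lemma 5.6, the first two terms of (4) sum to at most $1-p-q+V$. Hence $L_t(\mu_t)\le3/\sqrt K$.

**(ii) Outer loop.** Each partial derivative of $L_t$ lies in $[-2,2]$. For every $\mu$, the regret bound for gradient ascent gives

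$$\frac1K\sum_tL_t(\mu)\le\frac1K\sum_tL_t(\mu_t)+\frac6{\sqrt K}\le\frac9{\sqrt K}.\qquad\square$$

### A.6 Proof of Theorem 5.5

Fix $h^*\in\mathcal H$. For an independent test example $(x,y)$, let $Y=\mathbf 1[y=+1]$ and

$$\mu^*=\big(Y,\;Ya_{h^*},\;(1-Y)b_{h^*}\big).$$

For this vector, $1-p-q=\ell_y(h^*,x)$.

**(i) Loss of the vote.** Throughout $\mathcal U(x)$, the fraction of negative votes in round $t$ lies in $[\bar b_t,1-\bar a_t]$. A positive example can be attacked only if $\theta\le1-\bar a_t$, and a negative one only if $\theta>\bar b_t$. Therefore

$$\frac1{c_\star}\mathbb E_\theta\,\ell_y(f_{t,\theta},x)\le L_t(\mu^*)+\ell_y(h^*,x)-\frac1K\sum_k\lambda_{t,k}\cdot\Delta(\mu^*,h_{t,k}).\tag{A2}$$

**(ii) The oracle guarantee.** Define

$$\Gamma_\lambda(h)=\mathbb E\big[\lambda^1Ya_h+\lambda^2b_h+\lambda^3(1-Y)e_h\big].$$

By (1), $\Gamma_\lambda(h)+J_\lambda(h)$ does not depend on $h$. Since $(1-Y)b_{h^*}\le b_{h^*}$ and $b_{h^*}\le e_{h^*}$,

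$$\mathbb E_{x,y}[\lambda\cdot\Delta(\mu^*,h)]\ge\Gamma_\lambda(h)-\Gamma_\lambda(h^*)=J_\lambda(h^*)-J_\lambda(h).$$

The function $\lambda_{t,k}$ is fixed before its sample is drawn. For $\lambda=\lambda_{t,k}$ and $h=h_{t,k}$, uniform convergence bounds the expectation of the right side below by $-O(\sqrt{d/n_0})$.

**(iii) Combining the bounds.** Average (A2) over $t$, apply Lemma 5.7, and take expectations. Taking the infimum over $h^*$ proves the theorem. □

### A.7 Proof of Theorem 5.8

Scale the radius to one and set

$$s=\min\{c_\star r,\pi,1-\pi\},\quad N=\lceil5T/\delta\rceil,\quad\rho=\frac{\delta}{10Q},\quad M=\lceil\rho^{-N}\ln(5/\delta)\rceil.$$

**(i) Geometry.** Let $Z=\{0,\dots,M\}^m$ with $m\ge2$. Let $\mathcal L$ be its axis-parallel lines $L=(L_0,\dots,L_M)$, ordered by the varying coordinate. Pairwise intersecting lines have a common point, because they agree on every coordinate that two of them fix.

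Give $\mathbb R^D$ one coordinate for each pair of disjoint lines, oriented arbitrarily as $(L,L')$. Define points for the lines and sites by specifying this coordinate:

- It is $2$ for $x_L$, $-2$ for $x_{L'}$, and $0$ for the points of all other lines.
- For $x_z$, it is $1$ if $z\in L$, $-1$ if $z\in L'$, and $0$ otherwise.

Disjoint lines then have disjoint balls, and $x_z\in\mathcal U(x_L)$ whenever $z\in L$.

For $x\in W=\bigcup_L\mathcal U(x_L)$, the lines whose balls contain $x$ intersect pairwise. Fix a common point $o(x)$ of these lines. We have

$$o(\mathcal U(x_L))\subseteq L,\qquad o(x_z)=z.$$

**(ii) The class.** Let $\tau:Z\to\{\pm1\}^N$ be uniformly random. Define $h_i(x)=\tau(o(x))_i$ on $W$. Outside $W$, let $h_i(x)=+1$ exactly when $x_1\ge0$. The points $(\pm10,0,\dots,0)$ serve as anchors. Choose the target index $I$ uniformly and independently.

We check the hypotheses of Lemma 5.4. For a word $\omega$ and a position $k$, let $n_{\omega,k}(z)$ count the lines $L\in\mathcal L_\omega$ with $L_k=z$. It is zero unless $\tau(z)=\omega_k$. For uniform $z$, conditional on that equality, it is binomial with parameters $m$ and $\alpha=2^{-NM}/(M+1)$. Hence

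$$\frac1{|Z|}\sum_z\Big|\frac{n_{\omega,k}(z)}{m\alpha}-\mathbf 1[\tau(z)=\omega_k]\Big|=o(1).\tag{A3}$$

As $|\mathcal L|=m|Z|/(M+1)$, this gives $|\mathcal L_\omega|/|\mathcal L|=2^{-N(M+1)}+o(1)$. Each line meets at most $(M+1)m$ lines, so the disjointness hypothesis also holds.

Equation (A3) further shows that, for uniform $L\in\mathcal L_\omega$, the law of $L_k$ is within $o(1)$ in total variation of the uniform law on $\tau^{-1}(\omega_k)$.

**(iii) The distribution.** Give the positive and negative anchors masses $\pi-s$ and $1-\pi-s$. Divide the remaining mass among four cells, with the masses below multiplied by $s/(2-w)$.

| Cell $(u,v)$ | Positive mass | Negative mass |
|---|---|---|
| $(1,\,1)$ | $0$ | $1-w$ |
| $(1,\,w)$ | $1-w$ | $w$ |
| $(w,\,w-w^2)$ | $w$ | $1-w$ |
| $(w-w^2,\,0)$ | $1-w$ | $0$ |

Two properties of this table matter. In each cell, the negative fraction is $v/u$. Also, the law of $u$ among positives equals the law of $v$ among negatives.

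Given the cell and label, draw independent states $\sigma_i\in\{\oplus,*,\ominus\}$ with probabilities

$$\begin{cases}(1-u,\;u-v,\;v),&i\ne I,\\(1-u,\;u,\;0),&i=I,\ y=+1,\\(1-u,\;0,\;u),&i=I,\ y=-1.\end{cases}\tag{A4}$$

Draw independent coins $\xi_{ik}\sim\operatorname{Bernoulli}(\rho)$ for $1\le k\le M$, and put $\xi_{i0}=0$. Form a word by setting $\omega_k(i)=+1$ exactly when $\sigma_i=\oplus$, or $\sigma_i=*$ and $\xi_{ik}=1$. The example is $(x_L,y)$ for a uniform $L\in\mathcal L_\omega$.

The prior is $\pi$. The target is robustly correct on positives with $\sigma_I=\oplus$ and on negatives with $\sigma_I=\ominus$. Using $w^4=3w^3-w$,

$$R(h_I)\le\frac{s\,[(1-w)+w^2+(1-w)(w-w^2)+(1-w)^2]}{2-w}=\frac{s(2-2w+w^3)}{2-w}=s(1-\kappa)\le r.$$

**(iv) Hiding the target.** Work under the planted law. For each example of the positive sample with $\sigma_I=*$, independently change that state to $\ominus$ with probability $v/u$. Recompute its word. Call the resulting table $\tilde\tau$ and its hypotheses $\tilde h_i$.

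Given the cell, the $I$th state of a positive-sample example now has the first law in (A4). The same is already true for an unlabeled example after averaging over its hidden label, because the negative fraction is $v/u$. In both cases all $N$ states are independent and identically distributed given the cell. Thus $I$ is independent of $(\tilde\tau,S)$.

Condition on everything except the coins $\xi_{Ik}$ of the changed examples. This fixes $\tilde\tau$ and the run on $(\tilde h_i)$. We have $h_I\ge\tilde h_I$ everywhere, and at any fixed point they differ with probability at most $\rho$.

Consider a queried point $x$. Always $\ell_-(h_I,x)\ge\ell_-(\tilde h_I,x)$. If $\ell_+(\tilde h_I,x)=1$, fix one point of $\mathcal U(x)$ where $\tilde h_I=-1$. Except with probability $2\rho$, the two hypotheses agree at $x$ and at this witness. Their predictions at $x$ then coincide, and $\ell_+(h_I,x)\ge\ell_+(\tilde h_I,x)$.

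A union bound gives $\Pr(\mathcal E)\le2Q\rho$. By Lemma 5.3,

$$\Pr(\hat f\ne f^\circ)\le2\delta/5.\tag{A5}$$

**(v) Risk without the target.** For $\zeta\in\{\pm1\}^{[N]\setminus\{I\}}$, let $F(\zeta)$ be the fraction of sites with $\tau(z)_{-I}=\zeta$ at which $f^\circ(x_z)=+1$.

Condition on $I$, the decoy tables, the sample and the learner's coins. This fixes $f^\circ$ and $F$. Outside the boundedly many sampled lines, the bits $\tau(z)_I$ remain independent fair coins. By Chebyshev's inequality, restricting to either value of this bit changes each fraction by $o(1)$. Equation (A3) persists under planting, so for every $\omega$ and $k$,

$$\Pr_{L\sim\mathcal L_\omega}\big(f^\circ(x_{L_k})=+1\big)=F\big((\omega_k)_{-I}\big)+o(1).$$

Let $\bar F(t)$ be the mean of $F(\zeta)$ when the coordinates of $\zeta$ are independently $-1$ with probability $t$. Attack a test example $x_L$ from cell $(u,v)$ as follows.

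- Move a positive example to $x_{L_0}$. Its decoy coordinates are independently negative with probability $u$. The error probability is $1-\bar F(u)+o(1)$.
- Move a negative example to $x_{L_k}$, where $k$ is the first position with $\xi_{ik}=1$ for all $i$. Such a position exists with probability at least $1-\delta/5$, independently of the states. Its decoy coordinates are independently negative with probability $v$. The error probability is at least $(1-\delta/5)\bar F(v)-o(1)$.

Each label has mass $s$ in the cells, and $u$ among positives has the same law as $v$ among negatives. Summing gives $R(f^\circ)\ge(1-\delta/5)s-o(1)$.

Combine this with (A5), return to the sampled law, and take $m$ large. The estimates are uniform over learners, so $m$, and hence $D$, can be chosen before the learner. Averaging over $(I,\tau)$ gives a fixed instance with $\mathbb ER(\hat f)\ge s-\delta$.

For the finite-domain claim, restrict the domain and the balls to the points $x_L$, $x_z$ and the anchors. The proof is unchanged. Now $\mathcal U(x_L)=\{x_L\}\cup\{x_z:z\in L\}$ has $M+2$ elements, and each anchor's ball is a singleton. This proves (a).

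**(vi) Learners that return an oracle answer.** Put $\eta=\gamma/2$ and $\delta=\gamma r/2$. Replace the four cells by the single cell $(1,1-\eta)$, with total mass $\min\{\pi,1-\pi\}$ and positive fraction $\eta$. Adjust the anchor masses to keep the prior. Then $R(h_I)\le r$.

Every decoy has robust loss one on all positives of the cell. It also has robust loss one on at least a fraction $\eta(1-\delta/5)$ of the negatives. Its risk is thus at least $(2-\eta)r-\delta/5$. Step (iv) still applies, and $f^\circ$ is a decoy. For large $m$, some instance therefore has

$$\mathbb ER(\hat f)\ge(2-\eta)r-\delta=(2-\gamma)r.\qquad\square$$

### A.8 Proof of Proposition 5.9

For (a), minimize the empirical version of (1) with $\phi(x,y)=\ell_y(h,x)$, and apply uniform convergence.

For (b), run exponential weights over $z\in\mathcal U(x)$ separately for each $(x,y)$, with gains $\mathbf 1[h_t(z)\ne y]$. Let $\phi_t(h;x,y)$ be the error probability of $h$ under the weights of round $t$. Estimate $\mathbb E\phi_t(h;x,y)$ through (1), using fresh examples and one sampled perturbation per term. The estimate depends only on predictions at those perturbations, so it is a TRADES query. Since $\phi_t\le\ell_y$, its minimizer $h_t$ satisfies

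$$\mathbb E\phi_t(h_t;x,y)\le\mathrm{OPT}+O\big(\sqrt{d/n_0}\big).$$

Output the vote of $h_1,\dots,h_T$ with a uniform threshold in $(0,1)$. Its expected robust loss at $(x,y)$ is

$$\max_{z\in\mathcal U(x)}\frac1T\sum_t\mathbf 1[h_t(z)\ne y]\le\frac1T\sum_t\phi_t(h_t;x,y)+\sqrt{\frac{\ln M}{2T}}.$$

Taking expectations completes the proof. □
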